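# Recombining the complicating constraints makes approximate Newton decomposition locally convergent for separable problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decomposition procedure of Conejo, Nogales and Prieto gives each complicating constraint to one of $N$ subproblems, and is known to converge under a weak coupling condition. We remove this condition for problems whose Lagrangian has a separable Hessian, convex or not. Consider a solution that satisfies the linear independence and second-order sufficient conditions. We construct a constant linear recombination of the complicating constraints, and an assignment of the new constraints, for which the procedure with step length $1/N^2$ converges locally with factor at most $(1-\delta^2/N^2)^{1/2}$. Here $\delta\in(0,1]$ is a second-order margin that equals one for convex problems. No penalty terms, proximal terms or variables are added. Both conditions are also necessary for a spectral radius below one with regular subproblems. For nonsingular reduced Hessians we obtain a dimension-free bound for GMRES, in an adapted norm. The recombination depends on the derivatives at the solution.

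## 1. Introduction

Many large optimization problems consist of $N\ge 2$ blocks tied together by complicating constraints:

$$\text{minimize } f(x_1,\dots,x_N)\quad\text{subject to}\quad h(x_1,\dots,x_N)=0,\qquad c_j(x_j)=0,\quad j=1,\dots,N. \tag{1}$$

Inequalities are brought to this form by slack variables and barrier terms.

Conejo, Nogales and Prieto [4] proposed a procedure for (1) that is now known as optimality condition decomposition. Each complicating constraint is imposed in one subproblem, and the multiplier computed there prices that constraint in the other subproblems. There is no master problem and no penalty parameter. Related mixtures of prices and quantities appear in prediction methods [2] and in linear programming [10].

The procedure replaces the KKT matrix $K$ by its block diagonal part $\bar K$. It converges locally if $\rho(I-\bar K^{-1}K)<1$ at the solution, where $\rho$ is the spectral radius. In [4] this condition held for nine of ten power flow problems and for none of the stochastic programs. The authors noted that it is hard to check beforehand, and used GMRES to cover the remaining cases.

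Later work has treated the condition as a requirement of weak coupling. It has been used to guide the partition of networks [7], and overlap has been introduced to weaken the coupling [16]. Eigenvalue bounds for preconditioners with an inexact Jacobian likewise depend on the size of the discarded entries [1]. The work closest to ours in purpose is [12], which enforces local convergence of a related method by transforming its primal-dual update. Other locally convergent methods for nonconvex problems use augmentation parameters above a problem-dependent threshold [13], or solve a coupled quadratic program at every iteration [8].

We keep the subproblems and search directions of [4], and ask for which problems they can be made to work. The constraints $h=0$ and $Th=0$ are equivalent for any nonsingular matrix $T$, but they give different decompositions. When the Hessian of the Lagrangian is separable, we obtain the following results.

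- Some $T$, assignment and step length give regular subproblems and a spectral radius below one if and only if the linear independence and second-order sufficient conditions hold (Theorem 1).
- The step length $1/N^2$ then always suffices. For convex problems the resulting bound on the rate depends only on $N$. It does not depend on the dimensions, the conditioning, the strength of the coupling or the barrier parameter.
- If the reduced Hessian is nonsingular, a finite construction gives a preconditioner for which GMRES needs $O(N/\delta^2)$ iterations per digit in an adapted norm (Theorem 2). The bound in [4] grows with the number of complicating constraints.

The construction has two stages, and each adapts a known idea. The first is a real block version of the simultaneous conjugate matching of electrical multiports, see [3], for which we prove a dimension-free estimate. The second is a block version of Auerbach's maximum volume argument, which is also used in [5, 14]. We show that the first stage leaves a strict contraction and the second a skew-symmetric coupling, and that together they cannot destabilize the damped iteration.

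Section 2 describes the procedure. Section 3 constructs $T$, proves convergence and treats complicating variables. Section 4 studies GMRES. Section 5 gives examples that delimit the results, and Section 6 concludes.

## 2. A decomposition procedure with shared constraints

Let $h$ have $m$ components. A *sharing* is a nonsingular $m\times m$ matrix $T$ together with a partition of its rows into blocks $T_1,\dots,T_N$, some of which may be empty. We replace $h$ by $Th$ and write

$$L=f-\sigma^Tc-\lambda^TTh,\qquad y=(x,-\sigma,-\lambda),\qquad g(y)=(\nabla_xL,\;c,\;Th).$$

The KKT matrix $K(y)=\nabla g(y)$ is symmetric. We group the unknowns as $y_j=(x_j,-\sigma_j,-\lambda_j)$ and let $\bar K$ be the corresponding block diagonal part of $K$.

Given an iterate $\bar y$, subproblem $j$ is

$$\begin{aligned}\underset{x_j}{\text{minimize}}\quad & f(x_j,\bar x_{-j})-\sum_{i\ne j}\bar\lambda_i^TT_ih(x_j,\bar x_{-j})\\ \text{subject to}\quad & T_jh(x_j,\bar x_{-j})=0,\qquad c_j(x_j)=0.\end{aligned}\tag{2}$$

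Its KKT conditions are $g_j(y_j,\bar y_{-j})=0$, and its KKT matrix is the $j$th block of $\bar K$. One Newton step on each subproblem, with step length $\omega$, gives

$$y_{k+1}=y_k-\omega\,\bar K(y_k)^{-1}g(y_k). \tag{3}$$

When $T$ is a permutation and $\omega=1$, this is the simple iteration of [4, Section 3.1]. One may also solve the subproblems exactly. If $\hat y(\bar y)$ collects their local solutions and multipliers, the iteration becomes

$$y_{k+1}=y_k+\omega\,(\hat y(y_k)-y_k). \tag{4}$$

Let $y^*$ be a KKT point. We consider the following assumptions, none of which depends on $T$.

*A.1* The functions $f$, $h$ and $c_j$ are twice continuously differentiable near $x^*$.

*A.2* The Jacobian of all the constraints has full row rank at $x^*$.

*A.3* The matrix $\nabla_{xx}^2L(y^*)$ is positive definite on the null space of that Jacobian.

We also impose a structural condition.

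*C.1* The matrix $\nabla^2_{xx}L(y^*)$ is block diagonal.

Condition C.1 holds if $f=\sum_jf_j(x_j)$ and $h=\sum_jh_j(x_j)$. It places no restriction on $\nabla h$. We call a sharing *regular* if, for $\bar y=y^*$, every subproblem (2) satisfies the analogues of A.2 and A.3 at $y_j^*$. In that case $\bar K(y^*)$ is nonsingular.

Let the columns of $Q_j$ be any basis of the null space of $\nabla c_j(x_j^*)$. Put $Q=\operatorname{diag}(Q_j)$ and

$$H=Q^T\nabla^2_{xx}L(y^*)\,Q,\qquad A=\nabla h(x^*)\,Q,\qquad Z=\ker A.$$

We call $H$ the reduced Hessian and denote its order by $n$. Under the preceding assumptions,

$$H\text{ is block diagonal},\qquad A\text{ has full row rank},\qquad H\text{ is positive definite on }Z. \tag{5}$$

Let $|H|=(H^2)^{1/2}$, and let $\delta$ be the largest number in $(0,1]$ such that

$$x^THx\ \ge\ \delta\,x^T|H|x\qquad\text{for all }x\in Z. \tag{6}$$

If $H$ is positive semidefinite then $\delta=1$, however ill-conditioned $H$ may be.

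## 3. Proposed sharing

In Sections 3.1 and 3.2 we assume only (5). A change of coordinates is *separable* if it is linear, invertible and acts within each block. For a matrix $F$ whose rows and columns are divided among the blocks, $F_{ij}$ denotes a block and $F_d$ the block diagonal part. Unmarked norms $\|\cdot\|$ are Euclidean in the current coordinates.

We carry a tolerance $\epsilon\in[0,1)$. Theorem 1 uses $\epsilon=0$, while $\epsilon>0$ makes the construction finite.

### 3.1. Directions of nonpositive curvature

Each subproblem must receive enough constraints to remove its directions of nonpositive curvature. The first lemma selects these constraints.

**Lemma 1.** *There are separable coordinates $x=(\xi,w)$, a diagonal matrix $\Lambda$ with entries in $\{0,1\}$, and a matrix $F$ such that*

$$x^THx=\|w\|^2-\|\Lambda\xi\|^2,\qquad \xi+Fw=0\ \text{ on }Z,$$

$$\|F_{jj}\|\le\epsilon\ \text{ for all }j,\qquad \|\Lambda F\|^2\le 1-(1-\epsilon)^2\delta^2. \tag{7}$$

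*Proof.* Write $[x,x']=x^THx'$ and $|x|^2=x^T|H|x$. Different blocks are orthogonal for both forms, and $[x,x']\le|x|\,|x'|$. Suppose first that $H$ is nonsingular, so that $\Lambda=I$. Call a separable coordinate system $(\xi,w)$ a *frame* if $[x,x]=\|w\|^2-\|\xi\|^2$.

*Enlarging $Z$.* Scaled eigenvectors of the blocks of $H$ give an initial frame in which also $|x|^2=\|\xi\|^2+\|w\|^2$. By (6), we have $(1+\delta)\|\xi\|^2\le(1-\delta)\|w\|^2$ on $Z$. Hence $\xi=-F_0w$ on $Z$, where $F_0$ is a linear map defined on a subspace and

$$\|F_0\|^2\le(1-\delta)/(1+\delta).$$

Extend $F_0$ by zero on the orthogonal complement of that subspace, and let $Z_+=\{(-F_0w,w)\}$. Then $Z\subseteq Z_+$ and

$$[x,x]\ge\delta|x|^2\qquad\text{for all }x\in Z_+. \tag{8}$$

The dimension of $Z_+$ is the number of positive eigenvalues of $H$. So in every frame $Z_+=\{(-Fw,w)\}$ for some $F$ with $\|F\|<1$.

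*Choosing the frame.* We maximize $\Psi=\det(I-F^TF)$ over all frames. Fix a basis $V$ of $Z_+$ with $V^THV=I$, and let $W$ be the square matrix of its $w$-coordinates. Then $W^T(I-F^TF)W=I$, so $\Psi=(\det W)^{-2}$. Moreover $W=P^THV$, where the columns of $P$ are the positive basis vectors of the frame.

In the initial coordinates, the range of $P$ is a graph $\{(Ga,a)\}$ with $G$ block diagonal and $\|G\|<1$. Every such $G$ arises from a frame. Up to orthogonal factors on the right,

$$P=\begin{pmatrix}G\\ I\end{pmatrix}(I-G^TG)^{-1/2},\qquad V=\begin{pmatrix}-F_0\\ I\end{pmatrix}(I-F_0^TF_0)^{-1/2}.$$

Consequently,

$$\Psi=\frac{\det(I-G^TG)\,\det(I-F_0^TF_0)}{\det(I+G^TF_0)^2}.$$

This function is continuous for $\|G\|\le1$, positive for $\|G\|<1$ and zero for $\|G\|=1$. It therefore attains its maximum at some frame.

Suppose that $t=\|F_{jj}\|>0$ in a given frame. After orthogonal changes in $\xi_j$ and $w_j$, block $j$ has a positive basis vector $e$ and a negative basis vector $e'$ whose entry in $F$ equals $t$. Replace them by

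$$\frac{e-te'}{\sqrt{1-t^2}},\qquad \frac{e'-te}{\sqrt{1-t^2}}. \tag{9}$$

The result is again a frame. On $Z_+$ the coordinate $w_e$ becomes $(w_e-t(Fw)_{e'})/\sqrt{1-t^2}$, and the other $w$-coordinates do not change. Thus $\det W$ is multiplied by $\sqrt{1-t^2}$, and $\Psi$ by $1/(1-t^2)>1$. It follows that $F_{jj}=0$ for all $j$ at a maximizer.

*Bounding $F$.* Take any frame with $\|F_d\|\le\epsilon$ and any $w$. Put $x=(-Fw,w)$ and $v=(-F_dw,w)$. Let $w^{(j)}$ agree with $w$ in block $j$ and vanish elsewhere, and let $x^{(j)}=(-Fw^{(j)},w^{(j)})\in Z_+$.

The component of $x^{(j)}$ in block $j$ is $v_j$. Its other components have only $\xi$-coordinates. By (8),

$$[v_j,v_j]\ge[x^{(j)},x^{(j)}]\ge\delta|x^{(j)}|^2\ge\delta|v_j|^2.$$

Summing over $j$ gives $\delta|v|^2\le[v,v]\le\|w\|^2$. Therefore

$$(1-\epsilon)\|w\|^2\le\|w\|^2-(Fw)^TF_dw=[x,v]\le|x|\,|v|\le\delta^{-1/2}|x|\,\|w\|.$$

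Using (8) again,

$$\|w\|^2-\|Fw\|^2=[x,x]\ge\delta|x|^2\ge(1-\epsilon)^2\delta^2\|w\|^2,$$

which proves (7).

*Singular $H$.* Write $x=(x^0,x')$, with $x^0$ in the null space of $H$ and $x'$ in its range. This splitting is separable. By (5), $x^0$ is a linear function of $x'$ on $Z$. The projection of $Z$ onto the variables $x'$ satisfies (6), so the preceding argument applies to it and gives coordinates $x'=(\xi',w)$.

On $Z$ we then have $x^0=-F^0w$ for some matrix $F^0$. The separable substitution $\xi^0=x^0+F^0_dw$ does not alter the quadratic form, and it gives $\xi^0+(F^0-F_d^0)w=0$ on $Z$. Append $\xi^0$ to $\xi'$, the rows $F^0-F_d^0$ to $F$, and zeros to $\Lambda$. ∎

### 3.2. The remaining constraints

We now have $Z=\{(\xi,w):\xi+Fw=0,\ Bw=0\}$ for some matrix $B$ with $r$ orthonormal rows.

**Lemma 2.** *There is a separable orthogonal change of coordinates $w=(\eta,u)$ such that $Bw=0$ is equivalent to $\eta+Eu=0$, where*

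$$\|E_{jj}\|\le\epsilon\ \text{ for all }j,\qquad \|E_{ij}\|\le\sqrt{1+\epsilon^2}\ \text{ for }i\ne j. \tag{10}$$

*Proof.* Choose an orthonormal basis in each block, and select $r$ of these vectors in total. Call their coordinates $\eta$ and the others $u$, and write $B=(B_\eta\ \ B_u)$. By compactness, some choice maximizes $\Phi=(\det B_\eta)^2$. The maximum is positive because $B$ has full row rank. Put $E=B_\eta^{-1}B_u$.

Let $t=\|E_{ij}\|$. Orthogonal changes in $\eta_i$ and $u_j$ preserve $\Phi$. After such changes, there are a selected vector $e$ in block $i$ and an unselected vector $e'$ in block $j$ whose entry in $E$ equals $t$.

If $i\ne j$, selecting $e'$ in place of $e$ multiplies $\Phi$ by $t^2$. If $i=j$, rotating the pair so that $e$ becomes $(e+te')/\sqrt{1+t^2}$ multiplies $\Phi$ by $1+t^2$. Hence a maximizer satisfies (10) with $\epsilon=0$. ∎

This change of coordinates preserves (7). Write $F=(F_\eta\ \ F_u)$. Two matrices with full row rank and the same null space differ by a nonsingular left factor. So there is a nonsingular $T$ such that, in the coordinates $(\xi,\eta,u)$,

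$$H=\begin{pmatrix}-\Lambda&&\\&I&\\&&I\end{pmatrix},\qquad TA=\begin{pmatrix}I&F_\eta&F_u\\0&I&E\end{pmatrix}. \tag{11}$$

The *proposed sharing* uses this $T$ and gives block $j$ the rows indexed by $\xi_j$ and $\eta_j$. A separable change of variables transforms $\bar K^{-1}K$ by a similarity, so the iterations can be run in the original variables.

The proposed sharing is regular. Indeed, after its local constraints are eliminated, the linearized constraints of block $j$ are $\xi_j+F_{jj}w_j=0$ and $\eta_j+E_{jj}u_j=0$. They are independent. On their null space $w_j$ determines $\xi_j$, and the quadratic form is at least $(1-\epsilon^2)\|w_j\|^2$.

Let $\alpha$ and $\beta$ be the multipliers of the two groups of rows in (11). Let $K_R$ be the KKT matrix of (11), acting on $(\xi,\eta,u,-\alpha,-\beta)$, and let $K_0$ be obtained from it by setting $F=0$ and $E=0$. Solving $K_0y^+=-(K_R-K_0)y$ shows that $M_0=I-K_0^{-1}K_R$ is the map

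$$\begin{aligned}\xi^+&=-Fw, &\qquad \alpha^+&=\Lambda Fw,\\ \eta^+&=-Eu, & \beta^+&=-Eu-F_\eta^T\alpha,\\ u^+&=E^T\beta+F_u^T\alpha.\end{aligned}\tag{12}$$

### 3.3. Local convergence

In this subsection $\epsilon=0$, and $K$ and $\bar K$ are evaluated at $y^*$. Then $K_0$ is the block diagonal part of $K_R$. The norm of a block matrix is at most the norm of the matrix of its block norms, so (10) gives $\|E\|\le N-1$. Put $\gamma=\|\Lambda F\|$, so that $\gamma^2\le1-\delta^2$.

**Lemma 3.** *Under assumptions A.1 to A.3 and condition C.1, every eigenvalue $z$ of $I-\bar K^{-1}K$ for the proposed sharing satisfies*

$$|z|\,|\operatorname{Re}z|\le\gamma^2,\qquad |z|^2\le(N-1)^2+2\gamma^2. \tag{13}$$

*Proof.* Let $z\ne0$. An eigenvector satisfies $(z\bar K+K-\bar K)y=0$. The rows of the local constraints show that its primal part lies in the range of $Q$. Multiplying the stationarity rows by $Q^T$ removes $\sigma$. The remaining components cannot all vanish, since $\nabla c$ has full row rank. Hence $z$ is an eigenvalue of (12).

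For an eigenvector of (12), put $\kappa=(\kappa_\eta,\kappa_u)=F^T\alpha$. Then

$$\kappa=\frac{F^T\Lambda Fw}{z},\qquad \eta=-\frac{Eu}{z},\qquad \beta=\eta-\frac{\kappa_\eta}{z},\qquad zu=E^T\beta+\kappa_u.$$

If $u=0$ then $w=0$, and all components vanish. So $u\ne0$. Substitute for $\beta$ in the last equation and multiply by the conjugate transpose of $u$. This gives

$$z\|u\|^2+\frac{\|Eu\|^2}{z}=\frac{\tilde w^HF^T\Lambda Fw}{z},\qquad \tilde w=\left(-\frac{Eu}{\bar z},\,u\right). \tag{14}$$

We have $\|\tilde w\|^2=\|w\|^2=\|u\|^2+\|Eu\|^2/|z|^2$. Thus the left-hand side of (14) has real part $(\operatorname{Re}z)\|w\|^2$, while the right-hand side has modulus at most $\gamma^2\|w\|^2/|z|$. This proves the first inequality.

Multiplying (14) by $z$ gives $|z|^2\|u\|^2\le\|Eu\|^2+\gamma^2\|w\|^2$. If $|z|>N-1$ then $\|w\|^2\le2\|u\|^2$, and the second inequality follows. Otherwise that inequality is immediate. ∎

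We use two classical results.

- A KKT matrix with $a$ variables and $b$ constraints has $a$ positive and $b$ negative eigenvalues if and only if the Jacobian has full row rank and the Hessian is positive definite on its null space [6].
- Suppose that a map is differentiable at a fixed point, with derivative of spectral radius $\rho<1$. Then its iterates converge locally, with R-linear factor at most $\rho$ [11, Section 10.1].

We can now prove the main result.

**Theorem 1.** *Let $y^*$ be a KKT point of (1) at which A.1 and C.1 hold. The following statements are equivalent.*

*(a) Assumptions A.2 and A.3 hold.*

*(b) There are a regular sharing and a step length $\omega>0$ such that $\rho(I-\omega\bar K^{-1}K)<1$.*

*When they hold, the proposed sharing with $\epsilon=0$ is regular and satisfies*

$$\rho\left(I-\frac1{N^2}\bar K^{-1}K\right)\le\left(1-\frac{\delta^2}{N^2}\right)^{1/2}. \tag{15}$$

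*With this sharing and $\omega=1/N^2$, iterations (3) and (4) converge locally to $y^*$, with R-linear factor at most the right-hand side of (15).*

*Proof.* Assume (a). Regularity was shown in Section 3.2. Let $\omega=1/N^2$ and $R^2=(N-1)^2+2$. Let $z$ satisfy (13), and put $s=|z|\le R$. We claim that

$$|1-\omega+\omega z|^2\le1-\omega(1-\gamma^2). \tag{16}$$

If $s\le\gamma$, the left-hand side is at most $(1-\omega+\omega\gamma)^2$. By convexity of the square, this is at most $1-\omega+\omega\gamma^2$.

If $s>\gamma$, then by (13) the left-hand side is at most

$$\varphi(s)=(1-\omega)^2+2\omega(1-\omega)\gamma^2/s+\omega^2s^2,$$

where the middle term is omitted when $\gamma=0$. This function is convex on $[\gamma,R]$, so it suffices to check the endpoints. The value $\varphi(\gamma)=(1-\omega+\omega\gamma)^2$ has just been bounded. For the other endpoint, $N\ge2$ gives $1+R^2\le N^2$. Also $2(1-\omega)\le R$, since $3/2\le\sqrt3$ when $N=2$ and $R>2$ otherwise. Hence

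$$\varphi(R)=1-2\omega+\omega^2(1+R^2)+\frac{2\omega(1-\omega)\gamma^2}{R}\le1-\omega+\omega\gamma^2.$$

This proves (16). Since $1-\gamma^2\ge\delta^2$, we obtain (15) and (b).

As $g(y^*)=0$ and $\bar K(y)$ is continuous, the map in (3) has derivative $I-\omega\bar K^{-1}K$ at $y^*$. By regularity and the implicit function theorem, the equations $g_j(\hat y_j,y_{-j})=0$ define strict local solutions $\hat y(y)$ of the subproblems near $y^*$. The derivative of $\hat y$ at $y^*$ is $I-\bar K^{-1}K$, so the map in (4) has the same derivative as the map in (3). The convergence statement follows.

Now assume (b). Then $\bar K^{-1}K$ has no eigenvalue in $(-\infty,0]$, so the symmetric matrix $(1-t)K+t\bar K$ is nonsingular for all $t\in[0,1]$. Thus $K$ and $\bar K$ have the same inertia. By regularity, $\bar K$ has one positive eigenvalue for each variable and one negative eigenvalue for each constraint. The same is then true of $K$, which is (a). ∎

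For a quadratic objective and linear constraints the iteration is affine, so it converges from every starting point. If $H$ is positive semidefinite, then $\gamma=0$ and all eigenvalues of $I-\bar K^{-1}K$ lie on the imaginary axis. This case includes the barrier problems of linear programming. There the sharing depends on the barrier parameter, but the bound (15) does not.

### 3.4. The complicating variables case

Consider the problem

$$\text{minimize }\sum_{j=1}^Nf_j(x_0,x_j)\quad\text{subject to}\quad h_j(x_0,x_j)=0,\quad j=1,\dots,N,\qquad c_0(x_0)=0. \tag{17}$$

In the usual split formulation, block $j$ holds a copy $v_j$ of $x_0$ and the local constraint $h_j(v_j,x_j)=0$. Block 1 also holds $c_0(v_1)=0$. The complicating constraints are $v_j-v_1=0$ for $j\ge2$.

**Corollary 1.** *If a KKT point of (17) satisfies A.1 to A.3, then the split formulation has a regular sharing for which (15) and the convergence statement of Theorem 1 hold, with $\delta$ defined for that formulation.*

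*Proof.* The point lifts to a KKT point of the split formulation. The multiplier of $v_j-v_1=0$ is the gradient with respect to $x_0$ of the $j$th term of the Lagrangian. Condition C.1 holds by construction.

Copying $x_0$ is a bijection between the null spaces of the two Jacobians, and it preserves the quadratic form. So A.3 holds. The nullity is unchanged, and equally many variables and constraints have been added, so A.2 holds. Theorem 1 applies. ∎

Problems with nonseparable terms can be treated in the same way, by regarding the variables shared through those terms as $x_0$.

## 4. Preconditioning

We now consider a single Newton system from which the local constraints have been eliminated. Its data $H$ and $A$ need not come from a solution of (1). In this section $K=K_R$ and $S=\bar K^{-1}K$. In the coordinates of (11), define

$$\|y\|_*^2=\|\xi+\alpha\|^2+\|\eta-\beta\|^2+\|u\|^2+\|\alpha\|^2+\|\beta\|^2.$$

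This norm is a sum of contributions from the blocks. An *elementary step* is one transformation (9), or one exchange or rotation from the proof of Lemma 2. Each is determined by a leading singular pair of one block of $F$ or $E$.

**Theorem 2.** *Assume (5), let $H$ be nonsingular, and let $\epsilon=\delta^2/(100N)$. The proposed sharing with tolerance $\epsilon$ can be found by initial matrix factorizations followed by at most*

$$\frac{m\log(n/\delta)}{\log(1+\epsilon^2)}$$

*elementary steps. It satisfies*

$$\langle y,Sy\rangle_*\ge\frac{\delta^2}{3}\|y\|_*^2\quad\text{for all real }y,\qquad \|S\|_*\le3N. \tag{18}$$

*The preconditioned residuals of GMRES, run in this inner product with left preconditioner $\bar K$, satisfy*

$$\|r_{2k}\|_*^2\le\left(1-\frac{\delta^2}{18N}\right)^k\|r_0\|_*^2. \tag{19}$$

*Proof.* *Number of steps.* Start from the initial frame of Lemma 1, and apply (9) while some $\|F_{jj}\|>\epsilon$. Let $p$ be the number of negative eigenvalues of $H$. Initially $\Psi\ge\delta^p$, because $F_0$ has rank at most $p$ and $1-\|F_0\|^2\ge\delta$. Each step multiplies $\Psi$ by at least $1+\epsilon^2$, and always $\Psi\le1$. The bound (7) was proved for every frame with $\|F_d\|\le\epsilon$, so it holds at termination.

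In Lemma 2, start from the columns chosen by QR factorization with column pivoting. The rows of $B$ are orthonormal, so the remaining projected columns have total squared norm at least one before each choice. Every squared pivot is therefore at least $1/n$, and initially $\Phi\ge n^{-r}$. Each violation of (10) gives a step that multiplies $\Phi$ by at least $1+\epsilon^2$, and always $\Phi\le1$. Since $p+r\le m$, the count follows.

*Proof of (18).* Here $\Lambda=I$. Let $\gamma=\|F\|$, $\chi=\xi+\alpha$ and $\pi=\eta-\beta$. The map (12) becomes

$$\chi^+=0,\qquad \pi^+=F_\eta^T\alpha,\qquad \beta^+=-Eu-F_\eta^T\alpha,$$

$$u^+=E^T\beta+F_u^T\alpha,\qquad \alpha^+=F_\eta\beta+F_\eta\pi+F_uu.$$

The couplings of $\beta$ with $u$ and with $\alpha$ are skew-symmetric. The coupling of $(\pi,u)$ with $\alpha$ is symmetric and has norm $\gamma$. Hence

$$\langle y,M_0y\rangle_*=2\alpha^T(F_\eta\pi+F_uu)\le\gamma\|y\|_*^2,\qquad \|M_0\|_*\le\|E\|+2\gamma.$$

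Put $S_0=I-M_0=K_0^{-1}K$. By (7) we have $1-\gamma\ge(1-\gamma^2)/2\ge0.495\,\delta^2$, and by (10) we have $\|E\|\le N$. Thus

$$\langle y,S_0y\rangle_*\ge0.495\,\delta^2\|y\|_*^2,\qquad \|S_0\|_*\le N+3\le2.5N.$$

The matrix $D=\bar K-K_0$ contains only $F_d$, $E_d$ and their transposes, and $\|D\|\le\sqrt2\,\epsilon$. Let $\phi=(1+\sqrt5)/2$. The matrix $K_0$ is a direct sum of blocks $(1)$ and $\left(\begin{smallmatrix}\pm1&1\\1&0\end{smallmatrix}\right)$, so $\|K_0^{-1}\|\le\phi$. The change of coordinates that defines $\|\cdot\|_*$ and its inverse also have norm at most $\phi$. Therefore $\|K_0^{-1}D\|_*\le\sqrt2\,\phi^3\epsilon\le6\epsilon$. Since $S=(I+K_0^{-1}D)^{-1}S_0$,

$$\|S-S_0\|_*\le\frac{6\epsilon}{1-6\epsilon}\,2.5N\le0.16\,\delta^2.$$

This gives (18).

*Proof of (19).* We use the extragradient polynomial [9]. Let $\tau=1/(6N)$ and $\theta=\delta^2/3$. For any real $y$, put $y'=y-\tau Sy$ and $y''=y-\tau Sy'$. Expanding the square and using (18),

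$$\begin{aligned}\|y''\|_*^2&=\|y\|_*^2-2\tau\langle y',Sy'\rangle_*-\|y-y'\|_*^2+\tau^2\|S(y-y')\|_*^2\\&\le\|y\|_*^2-2\tau\theta\|y'\|_*^2-\tfrac34\|y-y'\|_*^2\\&\le(1-\tau\theta)\|y\|_*^2.\end{aligned}$$

The last inequality uses $2\tau\theta\le3/4$ and $\|y\|_*^2\le2\|y'\|_*^2+2\|y-y'\|_*^2$. GMRES minimizes $\|q(S)r_0\|_*$ over polynomials of the given degree with $q(0)=1$. Taking $q(t)=(1-\tau t+\tau^2t^2)^k$ proves (19). ∎

The finitely computed sharing also serves for the simple iteration. With $\omega=\delta^2/(27N^2)$, the bounds (18) give $\|I-\omega S\|_*^2\le1-\delta^4/(81N^2)$.

## 5. Examples

### 5.1. Recombination is needed

Choosing the assignment alone is not enough, even for convex problems. Take ten scalar blocks $x_0,\dots,x_9$, any separable strictly convex quadratic objective, and the constraints

$$x_1+\dots+x_9=0,\qquad x_i-x_0=0,\quad i=1,\dots,9.$$

For $\bar K$ to be nonsingular, each block must receive exactly one constraint, and that constraint must involve its variable. So the sum goes to some block $j\ge1$, the constraint $x_j=x_0$ goes to block 0, and each remaining constraint $x_i=x_0$ goes to block $i$. The primal part of the undamped iteration is

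$$x_j^+=-\sum_{i\ne0,j}x_i,\qquad x_0^+=x_j,\qquad x_i^+=x_0\quad(i\ne0,j).$$

Every root of $z^3=-8$ is an eigenvalue. For $z=1+\mathrm{i}\sqrt3$ we obtain $|1-\omega+\omega z|^2=1+3\omega^2$. Every admissible assignment is therefore unstable for every step length.

For nonconvex problems there may be no regular assignment at all. Let $J$ be the $3\times3$ matrix with zeros on the diagonal and ones elsewhere, and consider

$$\text{minimize }\ x_1^T(\tfrac12I+J)x_1+x_2^T(\tfrac12I-J)x_2\quad\text{subject to}\quad x_1=x_2\in\mathbb R^3.$$

Assumptions A.1 to A.3 and condition C.1 hold. In any assignment, one block receives at most one of the three constraints. That block has two free coordinates on which its Hessian is indefinite, so its subproblem is unbounded.

Theorem 1 applies to both problems.

### 5.2. Limits on the step length and the rate

Minimize $\frac12\sum_jx_j^2$ subject to $\sum_jx_j=0$, with $N$ scalar blocks. Up to scaling, every sharing has the form (11) with no $\xi$ and with $E=(1,\dots,1)$. The nonzero eigenvalues of (12) are $\pm\mathrm{i}\sqrt{N-1}$, so

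$$\rho(I-\omega\bar K^{-1}K)^2\ge1-2\omega+N\omega^2\ge1-1/N.$$

Convergence requires $\omega<2/N$, and the rate must deteriorate with $N$.

Next minimize $\frac12x_1^2-\frac12\gamma^2x_2^2$ subject to $x_1=x_2$, where $0<\gamma<1$. Here $\delta=(1-\gamma^2)/(1+\gamma^2)$. A regular sharing gives the constraint to block 2, and the nonzero eigenvalues of (12) are $\pm\gamma$. Hence $\rho^2\ge\gamma^2\ge1-2\delta$ for every step length, so the rate must also depend on $\delta$.

### 5.3. Separability is needed

Minimize $-\frac12(x_1^2+x_2^2)-3x_1x_2$ subject to $x_1+x_2=0$. Assumptions A.1 to A.3 hold at the origin, but C.1 fails. The block that does not receive the constraint has an unbounded subproblem. So C.1 cannot be dropped from Theorem 1.

## 6. Conclusions

For problems with a separable Lagrangian Hessian, the damped procedure of [4] can be made locally convergent under the same assumptions as Newton's method. It is enough to recombine the complicating constraints once and to use the step length $1/N^2$. The resulting bound on the rate depends only on the number of blocks and on the margin $\delta$.

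The matrix $T$ is generally dense and is built from derivatives at the solution. We do not claim that finding it is cheaper than one direct solution of the KKT system. Regularity and a spectral radius below one are open conditions, however, so a fixed sharing remains valid for all sufficiently close problems.

We have not determined the best exponents. Theorem 1 gives $1-\rho^2\ge\delta^2/N^2$, while Section 5.2 shows that no general bound can exceed $1/N$ or $2\delta$. For scalar blocks, replacing $\|E\|\le N-1$ by $\|E\|\le\sqrt{N-1}$ is the conjecture of Goreinov, Tyrtyshnikov and Zamarashkin [5]; see [15] for the case of two constraints. It would also be useful to know when $T$ can be chosen sparse.
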